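# Resonance and the small-step limit of the modified Bregman extragradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Bregman extragradient algorithm takes a trial step $\tau\varrho_m$ and an update step $\mu\varrho_m$, and its convergence theory requires $\mu\le\tau$. For the Euclidean distance, any ratio $\mu/\tau<2$ is admissible once the steps are small. We show that small steps need not help for Bregman distances. For a Baire-generic strongly convex kernel on the plane, every $\mu>\tau$ and all sufficiently small steps, the iterates for the game $\min\max x_1x_2$ stay away from the solution from every other starting point. For a generic planar kernel of condition number at most $\kappa$, the same happens at every ratio above $1+\kappa^{-1/2}$. This value is sharp: all smaller ratios give convergence for small steps. The cause is a resonance between the iterates and oscillations of the Hessian. In contrast, small steps allow every ratio below 2 for Lipschitz pseudomonotone variational inequalities in $\mathbb R^n$ with strongly convex $C^2$ kernels, and for unconstrained Bregman Lipschitz ones in $\ell_p$ with the kernel $\frac1p\|\cdot\|_p^p$, under the usual weak continuity hypothesis.

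**Keywords** Equilibrium problem, extragradient algorithm, Bregman distance, counterexample, Baire category

**AMS 2010 subject classifications** 65K15, 47J25, 54E52.

## 1. Introduction

Let $\mathcal S$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $B:\mathcal S\times\mathcal S\to\mathbb R$. The equilibrium problem is to

$$\text{find } v\in\mathcal S\ \text{ such that }\ B(v,t)\ge0\quad\forall t\in\mathcal S. \tag{1}$$

The choice $B(v,t)=\langle\Psi v,t-v\rangle$ gives the variational inequality for an operator $\Psi$.

Hieu, Quy and Vy [7] solved (1) in Hilbert spaces by an extragradient method with adaptive steps. Eskandani and Raeisi [6] replaced the squared norm by the Bregman distance $D_\varphi$ of a kernel $\varphi$, as in the mirror-prox method [10]. Zeghad [15] then gave the two subproblems different weights:

$$\begin{cases}t_m=\arg\min_{t\in\mathcal S}\big(\tau\varrho_mB(v_m,t)+D_\varphi(t,v_m)\big),\\ v_{m+1}=\arg\min_{t\in\mathcal S}\big(\mu\varrho_mB(t_m,t)+D_\varphi(t,v_m)\big).\end{cases}\tag{2}$$

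The step size is updated by

$$\varrho_{m+1}=\begin{cases}\min\{\zeta d_m/M_m,\ \omega_m\varrho_m+\sigma_m\}&\text{if }M_m>0,\\ \omega_m\varrho_m+\sigma_m&\text{otherwise},\end{cases}\tag{3}$$

where

$$d_m=D_\varphi(t_m,v_m)+D_\varphi(v_{m+1},t_m),\qquad M_m=B(v_m,v_{m+1})-B(v_m,t_m)-B(t_m,v_{m+1}).$$

Here $\omega_m\ge1$, $\sigma_m\ge0$ and $\sum(\omega_m-1+\sigma_m)<\infty$. The convergence theorems of [15] assume $\zeta<1$, $\mu<1/(2\zeta)$ and $\mu\le\tau<1/\zeta$.

Shorter update steps are well studied in Euclidean geometry [4, 9]. Longer ones are also possible there: for squared distances the usual analysis permits $\mu/\tau<2/(1+\tau\zeta)$ (see, e.g., [14]). A smooth kernel is almost quadratic at small scales. One may therefore ask whether the restriction $\mu\le\tau$ disappears when the steps are small compared with the true Lipschitz constant.

The answer is negative, and we determine by how much.

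- **Nonconvergence (Theorem 3.1).** Let $1<\kappa\le\infty$. A generic planar kernel of condition number at most $\kappa$ makes the algorithm fail on $\min\max x_1x_2$. It fails for every $\mu/\tau>1+\kappa^{-1/2}$, all sufficiently small steps and every nonzero starting point. The kernel and the game do not depend on the parameters. For $\kappa=\infty$, this shows that $\mu\le\tau$ cannot be relaxed at all.
- **Sharpness (Theorem 3.2).** With condition number at most $\kappa$, every ratio below $1+\kappa^{-1/2}$ gives convergence for small steps.
- **Regular kernels (Theorems 3.3 and 3.4).** Small steps allow every ratio below 2 for Lipschitz variational inequalities with strongly convex $C^2$ kernels. They also do so for unconstrained variational inequalities in $\ell_p$, although the Hessian of $\frac1p\|\cdot\|_p^p$ degenerates or blows up when $p\ne2$. Thus a large condition number does not by itself cause failure.

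Sharpness results for related splitting methods [1, 13] use the spectrum of a linear iteration. On our game a quadratic kernel only detects the value 2, so a nonlinear mechanism is needed. Bregman asymmetry is known to affect sufficient step-size conditions for gradient methods [2, 11]. Bolte and Pauwels [3] constructed planar kernels with pathological mirror descent sequences, by a different method. We know of no earlier small-step divergence result for (2) with $\mu/\tau<2$. Our use of Baire category follows the tradition of [12], and our Lyapunov corrections are analogous to the coboundaries of ergodic optimization [8].

Section 2 collects the assumptions and basic estimates. Section 3 proves the four theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

The Bregman distance is $D_\varphi(v,t)=\varphi(v)-\varphi(t)-\langle\nabla\varphi(t),v-t\rangle$. It satisfies

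$$D_\varphi(w,t)+D_\varphi(t,v)-D_\varphi(w,v)=\langle\nabla\varphi(v)-\nabla\varphi(t),w-t\rangle, \tag{4}$$

and $D_\varphi(v,t)=D_{\varphi^*}(\nabla\varphi(t),\nabla\varphi(v))$ for Legendre $\varphi$. We use the hypotheses of [15].

**Assumption 2.1.** The kernel $\varphi:E\to\mathbb R$ is Legendre and supercoercive. On bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. Its gradient is weakly sequentially continuous.

Every differentiable strongly convex function on $\mathbb R^n$ satisfies this assumption, and so does $\frac1p\|\cdot\|_p^p$ on $\ell_p$, $1<p<\infty$. It has three standard consequences [15, Section 2]:

- $\nabla\varphi$ is uniformly continuous on bounded sets;
- the sets $\{v:D_\varphi(u,v)\le c\}$ are bounded;
- if $D_\varphi(x_m,y_m)\to0$ and $\{y_m\}$ is bounded, then $\|x_m-y_m\|\to0$.

**Assumption 2.2.** Problem (1) has a solution, and:

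- (H1) $B(v,t)\ge0$ implies $B(t,v)\le0$;
- (H2) for some $L>0$, $B(v,w)-B(v,t)-B(t,w)\le L\big(D_\varphi(t,v)+D_\varphi(w,t)\big)$ on $\mathcal S$;
- (H3) each $B(v,\cdot)$ is convex and subdifferentiable;
- (H4) if $x_m\in\mathcal S$, $x_m\rightharpoonup x$ and $\limsup B(x_m,t)\ge0$ for all $t\in\mathcal S$, then $x$ solves (1).

We allow arbitrary positive $\tau,\mu,\zeta,\varrho_0$, and write

$$r=\mu/\tau,\qquad\lambda_m=\tau\varrho_m.$$

**Lemma 2.1** ([15, Lemma 3.1]). *Under (H2), $\varrho_m$ converges to some $\varrho\ge\min\{\varrho_0,\zeta/L\}>0$.*

This lemma does not involve $\tau$ or $\mu$. By (3), $\sup_m\varrho_m\le(\varrho_0+\sum\sigma_m)\prod\omega_m$, so small steps can be enforced in advance. If $\omega_m=1$, $\sigma_m=0$ and $\varrho_0\le\zeta/L$, the step is constant. Put

$$\theta_m=\lambda_m\min\{\zeta/\varrho_{m+1},L\},\qquad\theta=\lim_m\theta_m=\tau\min\{\zeta,\varrho L\}.$$

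The next estimate is the one behind [15, Lemma 3.2]. We keep the term that is discarded there.

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2, for every $u\in\mathcal S$,*

$$D_\varphi(u,v_{m+1})\le D_\varphi(u,v_m)-r(1-\theta_m)d_m+(r-1)D_\varphi(v_{m+1},v_m)+r\lambda_mB(t_m,u). \tag{5}$$

*Proof.* Write $v,t,w$ for $v_m,t_m,v_{m+1}$. The optimality conditions for (2) give, for $u\in\mathcal S$,

$$\begin{aligned}\langle\nabla\varphi(v)-\nabla\varphi(t),u-t\rangle&\le\lambda_m\big(B(v,u)-B(v,t)\big),\\ \langle\nabla\varphi(v)-\nabla\varphi(w),u-w\rangle&\le r\lambda_m\big(B(t,u)-B(t,w)\big).\end{aligned}\tag{6}$$

By (3) and (H2), $\lambda_mM_m\le\theta_md_m$. The first inequality with $u=w$, together with (4), yields

$$-\lambda_mB(t,w)\le\theta_md_m-d_m+D_\varphi(w,v).$$

Insert this in the second inequality and apply (4) again. ∎

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $d_m\to0$ and that $D_\varphi(v^*,v_m)$ converges for every solution $v^*$. Then $\{v_m\}$ and $\{t_m\}$ converge weakly to one solution.*

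*Proof.* The sequence $\{v_m\}$ is bounded, $\|t_m-v_m\|\to0$ and $\|v_{m+1}-t_m\|\to0$. Hence $D_\varphi(v_{m+1},v_m)\to0$ and $D_\varphi(u,v_{m+1})-D_\varphi(u,v_m)\to0$ for each $u$. By (5), $\liminf B(t_m,u)\ge0$. By (H4), all weak cluster points are solutions.

If $x,x'$ are two of them, then $D_\varphi(x,v_m)-D_\varphi(x',v_m)$ converges, and so does $\langle\nabla\varphi(v_m),x-x'\rangle$. Weak continuity gives $\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle=0$, so $x=x'$. ∎

## 3. Main results

### 3.1. Nonconvergence

Identify $\mathbb R^2$ with $\mathbb C$. The game $\min_{x_1}\max_{x_2}x_1x_2$ corresponds to

$$\mathcal S=\mathbb R^2,\qquad B(v,t)=\langle\Psi v,t-v\rangle,\qquad\Psi v=-iv. \tag{7}$$

Its only solution is $0$. For any differentiable 1-strongly convex kernel, it satisfies Assumption 2.2 with $L=1$.

We describe kernels through their conjugates $\psi=\varphi^*$. For $1<\kappa\le\infty$, let $\mathcal K_\kappa$ be the set of functions $\psi:\mathbb R^2\to\mathbb R$ with Lipschitz gradient such that

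$$\psi(0)=0,\qquad\nabla\psi(0)=0,\qquad\kappa^{-1}I\preceq\nabla^2\psi\preceq I\quad\text{a.e.},$$

where $1/\infty=0$. With locally uniform convergence of gradients, $\mathcal K_\kappa$ is a compact metrizable space. For finite $\kappa$, its members are the conjugates of the 1-strongly convex kernels with $\kappa$-Lipschitz gradient, normalized by an affine term that does not affect $D_\varphi$.

In the variables $y_m=\nabla\varphi(v_m)$, iteration (2) for the game reads $y_{m+1}=T_{\psi,r,\lambda_m}(y_m)$, where

$$T_{\psi,r,\lambda}(y)=y+ir\lambda\nabla\psi(z),\qquad z=y+i\lambda\nabla\psi(y). \tag{8}$$

The point $z$ is $\nabla\varphi(t_m)$. We also allow complex $\lambda$ in (8). Since $|\nabla\psi(y)|\le|y|$,

$$|T_{\psi,r,\lambda}(y)-y|\le r|\lambda|(1+|\lambda|)\,|y|. \tag{9}$$

The construction starts from a Hessian that oscillates once per iteration. The radial increment then depends on the phase of the iterate within one period. Its mean is negative for $r<2$, but its maximum can be positive. The first lemma shows that the phase drifts most slowly exactly where the increment is largest.

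Fix $\beta\in(\frac12,1)$ and $A>\beta-\frac12$. Let $f$ be the 1-periodic function with $f(0)=0$ and

$$f'(s)=\begin{cases}A-2As/\beta,&0\le s\le\beta,\\ -A+2A(s-\beta)/(1-\beta),&\beta\le s\le1.\end{cases}\tag{10}$$

Such a function exists because $f'$ has mean zero. Define

$$\gamma(s)=\tfrac12-\beta-f'(s+\beta),\qquad u(s)=2f(s+\beta)-\beta f'(s)+(1-\beta)f'(s+\beta).$$

**Lemma 3.1.** *There are $\varepsilon>0$ and a 1-periodic function $\xi$ with Lipschitz derivative such that*

$$\gamma(s)+\xi'(s)\big(u(s)-u(0)\big)\ge\varepsilon\qquad\forall s\in\mathbb R.$$

*Proof.* Put $U=u-u(0)$, a Lipschitz periodic function. Differentiating and using $|f'|\le A$, we find

$$u'(s)=2f'(s+\beta)+\begin{cases}4A,&0<s<1-\beta,\\ 2A-2A\frac{1-\beta}\beta,&1-\beta<s<\beta,\\ -2A\big(\frac\beta{1-\beta}+\frac{1-\beta}\beta\big),&\beta<s<1.\end{cases}$$

Thus $u'\ge2A$ on the first interval and $u'\le-2A$ on the third. On the second, $f'(s+\beta)$ decreases, so $u$ is concave. It follows that $U>0$ on $(0,1)$.

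Also $\gamma(0)=\frac12-\beta+A>0$. By compactness there are $C,\varepsilon>0$ with $\gamma+CU\ge2\varepsilon$ everywhere.

Since $U$ is Lipschitz and vanishes at $0$, the integral $\int_0^1(U+\eta)^{-1}ds$ tends to $\infty$ as $\eta\downarrow0$. It tends to $0$ as $\eta\to\infty$. Hence we can choose $\eta>0$ so that

$$\xi'=C-\frac{\varepsilon}{U+\eta}$$

has mean zero. Then $\xi$ is periodic and $\gamma+\xi'U\ge\gamma+CU-\varepsilon\ge\varepsilon$. ∎

Call $(\Phi,V)$ a *model pair* if:

- $\Phi\in\mathcal K_\kappa$ is positively homogeneous of degree 2, and the eigenvalues of $\nabla^2\Phi$ lie a.e. in a compact subinterval of $(1/\kappa,1)$;
- $V:\mathbb C\setminus\{0\}\to\mathbb R$ is continuous, and $V(y)-\log|y|$ depends only on $\arg y$.

**Lemma 3.2.** *Let $r>1+\kappa^{-1/2}$. There is $\lambda_*=\lambda_*(\kappa,r)>0$, with $r\lambda_*(1+\lambda_*)\le1$, such that every $\lambda\in(0,\lambda_*)$ admits a model pair with*

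$$V(T_{\Phi,r,\lambda}(y))>V(y)\qquad\forall y\ne0. \tag{11}$$

*If $\kappa=\infty$, we may take $r\lambda_*(1+\lambda_*)=1$.*

*Proof.* If $r\ge2$, take $\Phi=\frac a2|y|^2$ with $a\in(1/\kappa,1)$ and $V=\log|y|$. Then

$$|T_{\Phi,r,\lambda}(y)|^2=\big(1+ra^2\lambda^2(r-2+ra^2\lambda^2)\big)|y|^2>|y|^2. \tag{12}$$

Now let $r<2$ and $\beta=1/r$.

*Step 1: the kernel.* The function $1+f''$ takes the two values

$$k_-=1-\frac{2A}\beta,\qquad k_+=1+\frac{2A}{1-\beta}.$$

At $A=\beta-\frac12$ they equal $(1-\beta)/\beta$ and $\beta/(1-\beta)$, whose ratio is $(r-1)^{-2}<\kappa$. Fix $A$ slightly larger, so that $k_->0$ and $k_+/k_-<\kappa$. For even $N$, put $\delta=2\pi/N$ and

$$\Phi_N(\rho e^{i\delta s})=\rho^2\big(\tfrac12+\delta^2f(s)\big),\qquad V_N(\rho e^{i\delta s})=\log\rho+\xi(s). \tag{13}$$

All $O(\cdot)$ terms below are uniform in $s$ as $\delta\to0$. For $y=\rho e^{i\delta s}$,

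$$\nabla\Phi_N(y)=y\,G(s),\qquad G=1+i\delta f'+2\delta^2f.$$

This gradient is Lipschitz. In the polar frame, almost everywhere,

$$\nabla^2\Phi_N=\begin{pmatrix}1+2\delta^2f&\delta f'\\ \delta f'&1+2\delta^2f+f''\end{pmatrix}.$$

Its eigenvalues lie in $[k_--O(\delta),k_++O(\delta)]$. Fix $a_1<a_2$ in the interval $(1/(\kappa k_-),1/k_+)$. Then $(a\Phi_N,V_N)$ is a model pair for all large $N$ and all $a\in[a_1,a_2]$.

*Step 2: one iteration.* Consider (8) with $\psi=\Phi_N$ and the step

$$\ell_N=\beta\delta(1+\nu\delta^2),\qquad\nu=\tfrac13-\beta-u(0).$$

We have

$$z/y=1+i\beta\delta-\beta\delta^2f'(s)+O(\delta^3).$$

So $z$ has phase $s'=s+\beta+O(\delta^2)$. Since $f'$ is Lipschitz, $G(s')=G(s+\beta)+O(\delta^3)$. Therefore

$$\nabla\Phi_N(z)/y=1+i\delta P_1+\delta^2P_2+O(\delta^3),$$

where

$$P_1=\beta+f'(s+\beta),\qquad P_2=2f(s+\beta)-\beta f'(s)-\beta f'(s+\beta).$$

As $r\ell_N=\delta(1+\nu\delta^2)$, the next iterate $y^+$ satisfies

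$$y^+/y=1+i\delta-\delta^2P_1+i\delta^3(P_2+\nu)+O(\delta^4).$$

Taking logarithms,

$$\log(y^+/y)=i\delta+\delta^2\big(\tfrac12-P_1\big)+i\delta^3\big(P_1+P_2+\nu-\tfrac13\big)+O(\delta^4).$$

Here $\frac12-P_1=\gamma(s)$ and $P_1+P_2=\beta+u(s)$. By the choice of $\nu$, the modulus and the phase $s^+$ of $y^+$ satisfy

$$\log|y^+|=\log|y|+\delta^2\gamma(s)+O(\delta^4),\qquad s^+=s+1+\delta^2\big(u(s)-u(0)\big)+O(\delta^3).$$

Since $\xi$ is 1-periodic and $\xi'$ is Lipschitz, Lemma 3.1 gives, for large $N$,

$$V_N(y^+)-V_N(y)=\delta^2\big[\gamma(s)+\xi'(s)(u(s)-u(0))\big]+O(\delta^3)\ge\tfrac12\varepsilon\delta^2. \tag{14}$$

*Step 3: all small steps.* We have $T_{a\Phi_N,r,\lambda}=T_{\Phi_N,r,a\lambda}$. So (11) holds for the pair $(a\Phi_N,V_N)$ whenever $a=\ell_N/\lambda\in[a_1,a_2]$ and $N$ is large. Since $\ell_N\to0$ and $\ell_{N+2}/\ell_N\to1$, the intervals $[\ell_N/a_2,\ell_N/a_1]$ cover some interval $(0,\lambda_*)$. Decrease $\lambda_*$ if necessary so that $r\lambda_*(1+\lambda_*)\le1$.

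If $\kappa=\infty$, every $a\in(0,a_2]$ is allowed, so every $\lambda>0$ is covered. ∎

We now pass to one kernel that works for all parameters. Let $Q\subset(1,\infty)\times\mathbb C$ be a compact box with rational vertices. Call $Q$ *admissible* if $r|\lambda|(1+|\lambda|)<1$ on $Q$ and a single model pair satisfies (11) for all $(r,\lambda)\in Q$. Fix such a pair $(\Phi,V)$ for each admissible box.

By homogeneity, (11) need only be checked on the unit circle, so it persists under small changes of $(r,\lambda)$. Hence every $(r,\lambda)$ in Lemma 3.2 is an interior point of an admissible box.

By (9), each admissible box has a constant $C_Q>0$ such that

$$V(T_{\psi,r,\lambda}(y))\ge V(y)-C_Q\qquad(\psi\in\mathcal K_\kappa,\ (r,\lambda)\in Q,\ y\ne0). \tag{15}$$

Let $\mathcal O(Q,n)$ be the set of $\psi\in\mathcal K_\kappa$ for which some $b<-n$ satisfies

$$V(T_{\psi,r,\lambda}(y))>V(y)\quad\text{whenever }(r,\lambda)\in Q\text{ and }b\le V(y)\le b+C_Q. \tag{16}$$

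By (15) and (16), all these maps $T_{\psi,r,\lambda}$ send $\{V\ge b\}$ into itself.

**Lemma 3.3.** *Each $\mathcal O(Q,n)$ is open and dense in $\mathcal K_\kappa$.*

*Proof.* For fixed $b$, (16) is a strict inequality between jointly continuous functions, required on a compact set of $(r,\lambda,y)$. This proves openness.

For density, let $\psi\in\mathcal K_\kappa$. After replacing it by $(1-\eta)\psi+\eta\Phi$ with small $\eta>0$, we may assume that its Hessian eigenvalues lie in a compact subinterval of $(1/\kappa,1)$. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $R\ge1$, set

$$\chi(y)=\chi_0(R^{-1}\log|y|),\qquad\psi_R=\psi+\chi\,(\Phi-\psi).$$

We have $|\nabla\chi|=O(R^{-1}|y|^{-1})$ and $\|\nabla^2\chi\|=O(R^{-1}|y|^{-2})$. Also $|\Phi-\psi|\le|y|^2$ and $|\nabla(\Phi-\psi)|\le2|y|$. Thus

$$\nabla^2\psi_R=(1-\chi)\nabla^2\psi+\chi\nabla^2\Phi+O(1/R)\quad\text{a.e.}$$

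So $\psi_R\in\mathcal K_\kappa$ for large $R$. It equals $\psi$ outside the disc of radius $e^{-R}$, hence $\psi_R\to\psi$.

It equals $\Phi$ on the disc of radius $e^{-2R}$. For sufficiently negative $b$, both points $y$ and $z$ involved in (16) lie inside that disc. Then (16) follows from (11). ∎

**Theorem 3.1.** *Let $1<\kappa\le\infty$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal K_\kappa$ such that, for every $\psi\in\mathcal G$, the kernel $\varphi=\psi^*$ has the following properties.*

1. *It is 1-strongly convex and satisfies Assumption 2.1.*
2. *Apply (2)–(3) to the game (7), with any parameters such that*
$$r=\mu/\tau>1+\kappa^{-1/2}\qquad\text{and}\qquad\sup_m\tau\varrho_m<\lambda_*(\kappa,r).$$
*Then, for every $v_0\ne0$, we have $\inf_m|v_m|>0$ and $\inf_m|t_m|>0$.*

*For $\kappa=\infty$, the two conditions reduce to $\mu>\tau$ and $\sup_m\mu\varrho_m(1+\tau\varrho_m)<1$.*

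*Proof.* Let $\mathcal U_n$ consist of those $\psi\in\mathcal K_\kappa$ for which:

- $\langle\nabla\psi(y)-\nabla\psi(z),y-z\rangle>0$ whenever $|y|,|z|\le n$ and $|y-z|\ge1/n$;
- $\min_{|y|=R}\psi(y)>nR$ for some $R>0$.

These sets are open. They are dense because they contain all strongly convex members of $\mathcal K_\kappa$. Let $\mathcal G$ be the intersection of all $\mathcal U_n$ and all $\mathcal O(Q,n)$. There are countably many of these sets, so Baire's theorem shows that $\mathcal G$ is a dense $G_\delta$.

Each $\psi\in\mathcal G$ is strictly convex and supercoercive, with 1-Lipschitz gradient. Hence $\varphi$ is finite, continuously differentiable and 1-strongly convex. This proves the first assertion.

For the second, (9) shows that $y_m\ne0$ for all $m$. By Lemma 2.1, $\lambda_m\to\lambda\in(0,\lambda_*)$. Choose an admissible box $Q$ containing $(r,\lambda)$ in its interior, and $m_0$ such that $(r,\lambda_m)\in Q$ for $m\ge m_0$. Choose $n$ with $V(y_{m_0})\ge-n$.

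Since $\psi\in\mathcal O(Q,n)$, there is $b<-n$ such that $\{V\ge b\}$ is invariant under every iteration from $m_0$ on. Therefore $\inf_m|y_m|>0$. Moreover $|\nabla\varphi(t_m)|\ge(1-\lambda_*)|y_m|$, and $\lambda_*<1$. The conclusion follows because $\nabla\varphi$ is continuous and vanishes at $0$. ∎

**Remark 3.1.** Any choice of $\zeta,\varrho_0,\{\omega_m\},\{\sigma_m\}$ gives bounded steps, with a bound independent of the problem. So for any such choice and any $\mu/\tau>1+\kappa^{-1/2}$, the same kernels fail on the game $\varepsilon x_1x_2$ for all small $\varepsilon>0$. No tuning of the other parameters restores a convergence theorem.

### 3.2. Weak convergence

We first show that the bound in Theorem 3.1 is sharp. Part 1 below is essentially the theorem of [15], and part 2 is a short extension of its proof.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta=\tau\min\{\zeta,\varrho L\}<1$. The sequences $\{v_m\}$ and $\{t_m\}$ converge weakly to a solution in each of the following cases:*

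1. *$\mu\le\tau$;*
2. *$\varphi$ is 1-strongly convex, $\nabla\varphi$ is $\kappa$-Lipschitz on $E$, and*
$$\frac\mu\tau<\frac{1+\sqrt\kappa}{\theta+\sqrt\kappa}.$$

*In particular, case 2 covers every ratio below $1+\kappa^{-1/2}$ once $\zeta$ or the steps are small enough.*

*Proof.* Take a solution $u=v^*$ in (5). By (H1), $B(t_m,v^*)\le0$. If $r\le1$, the term $(r-1)D_\varphi(v_{m+1},v_m)$ is also nonpositive.

In case 2 we have the standard inequalities

$$\|\nabla\varphi(t)-\nabla\varphi(v)\|^2\le2\kappa D_\varphi(t,v),\qquad\|w-t\|^2\le2D_\varphi(w,t).$$

With (4), they give $D_\varphi(v_{m+1},v_m)\le(1+\sqrt\kappa)d_m$. The hypothesis on $r$ is equivalent to $(r-1)(1+\sqrt\kappa)<r(1-\theta)$.

In both cases there is therefore $\varepsilon>0$ such that, for large $m$,

$$D_\varphi(v^*,v_{m+1})\le D_\varphi(v^*,v_m)-\varepsilon d_m. \tag{17}$$

Lemma 2.3 applies. ∎

The kernels of Theorem 3.1 oscillate at arbitrarily small scales. The next theorem shows that some such irregularity is needed.

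**Theorem 3.3.** *Let $E=\mathbb R^n$, and let $\varphi$ be strongly convex and $C^2$. Let $B(v,t)=\langle\Psi v,t-v\rangle$ be pseudomonotone, with $\Psi$ Lipschitz on $\mathcal S$, and let (1) be solvable. For every $r<2$ and every bounded $\Omega\subset\mathcal S$, there is $\bar\lambda>0$ such that the iterates converge to a solution whenever $v_0\in\Omega$ and $\sup_m\tau\varrho_m\le\bar\lambda$.*

*Proof.* Assumptions 2.1 and 2.2 hold. Fix a solution $\bar v$ and a compact set $K=\{v\in\mathcal S:D_\varphi(\bar v,v)\le c\}$ containing $\Omega$.

Suppose $v_m\in K$. Taking $u=v_m$ in (6) gives $|t_m-v_m|+|v_{m+1}-v_m|=O(\bar\lambda)$, uniformly in $v_m$. The Hessian is uniformly continuous near $K$. So, on these three points, $D_\varphi$ agrees with the quadratic distance of $\nabla^2\varphi(v_m)$ up to a factor $1+o(1)$ as $\bar\lambda\to0$. Hence $D_\varphi(v_{m+1},v_m)\le(2+o(1))d_m$.

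Since $2(r-1)<r$ and $\theta_m\le\bar\lambda L$, inequality (5) gives (17) for every solution $v^*$ when $\bar\lambda$ is small. In particular $v_{m+1}\in K$. Induction and Lemma 2.3 finish the proof. ∎

### 3.3. Weak convergence in $\ell_p$

For $p\ne2$, the kernel $\frac1p\|\cdot\|_p^p$ is not approximately quadratic near the coordinate hyperplanes, however small the scale. We cannot rely on (17). Instead we show that a gain near a hyperplane is paid for by the losses incurred in reaching it.

Let $q=p/(p-1)$ and $j(y)=|y|^q/q$ for $y\in\mathbb R$. Put

$$k(y,e)=e^2(|y|+|e|)^{q-2},\qquad k(0,0)=0.$$

We write $\asymp$ for equality up to positive constant factors. The following comparisons are standard (cf. [5]):

- (k1) $D_j(y+e,y)\asymp D_j(y,y+e)\asymp k(y,e)$;
- (k2) $k(y,e)$ increases with $|e|$, and for $0<\eta\le1$,
$$\eta^{\max\{2,q\}}k(y,e)\le k(y,\eta e)\le\eta^{\min\{2,q\}}k(y,e);$$
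- (k3) $k(y',e)\asymp k(y,e)$ if $|y'-y|\le C|e|$, with constants depending on $C$.

The first follows from homogeneity and Taylor's formula, and the others from the definition.

**Lemma 3.4.** *Let $0<r<2$. There are constants $c,C>0$ and a function $H$ with $0\le H\le Ck$ such that the following holds. For all real $y,a,g,b$, with $z=y-a$ and $y^+=y-rg$,*

$$\begin{aligned}&D_j(y^+,z)-D_j(y,z)+H(y^+,b)-H(y,a)+c\,k(y,|a|+|g|)\\ &\qquad\le C\big[k(z,g-a)+k(y^+,b-g)\big].\end{aligned}\tag{18}$$

*Proof.* Put $\Gamma(y,g)=D_j(y-rg,y-1)-D_j(y,y-1)$. As $|y|\to\infty$, uniformly for $g\in[0,2]$,

$$\Gamma(y,g)=\tfrac{q-1}2|y|^{q-2}\big((rg-1)^2-1+o(1)\big).$$

Since $|r-1|<1$, there are $R,c_0,\eta_0>0$ with

$$\Gamma(y,g)\le-2c_0k(y,1)\qquad(|y|\ge R,\ |g-1|\le\eta_0). \tag{19}$$

Define a continuous function $h\ge0$ as follows. It vanishes on $(-\infty,-R-r]$. On $[-R-r,R]$ it has a constant slope $\Lambda>0$, where

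$$r\Lambda\ge\max_{|y|\le R}\big(\Gamma(y,1)+c_0k(y,1)\big).$$

Beyond $R$ it has derivative $-\varepsilon k(y,1)$ until it reaches $0$, and it vanishes afterwards. It does reach $0$, because $q>1$ gives $\int_R^\infty k(y,1)\,dy=\infty$. For small $\varepsilon>0$,

$$\Gamma(y,1)+h(y-r)-h(y)\le-c_0k(y,1)\qquad\forall y. \tag{20}$$

For $|y|\le R$, this follows from the choice of $\Lambda$. For $y<-R$, it follows from (19) and $h(y-r)\le h(y)$. For $y>R$, it follows from (19) and (k3).

Set $H(y,a)=|a|^qh(y/a)$ and $H(y,0)=0$. Since $h$ has compact support, $H\le Ck$. Let $e=\max\{|g-a|,|b-g|\}$, and let $\eta>0$ be small.

*Case 1: $e<\eta|a|$.* By homogeneity and a change of sign, assume $a=1$. Outside a fixed bounded interval of $y$, both $H$-terms vanish and (19) applies. On that interval, use (20) and uniform continuity. For small $\eta$, the first four terms of (18) sum to at most $-\frac12c_0k(y,1)$. By (k2), the left side is nonpositive for small $c$.

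*Case 2: $e\ge\eta|a|$.* Then $|a|+|g|+|b|=O(e)$. By (k1)–(k3), every term on the left is $O(k(y,e))$. By (k3), $k(y,e)$ is at most a constant times the bracket on the right. ∎

**Theorem 3.4.** *Let $1<p<\infty$ and $0<r<2$. There is $\theta_*=\theta_*(p,r)>0$ with the following property. Let $E=\mathcal S=\ell_p$ and $\varphi=\frac1p\|\cdot\|_p^p$. Let $B(v,t)=\langle\Psi v,t-v\rangle$ satisfy Assumption 2.2. If $\mu/\tau=r$ and $\tau\varrho L<\theta_*$, where $\varrho=\lim\varrho_m$, then $\{v_m\}$ and $\{t_m\}$ converge weakly to a solution.*

*Proof.* Put

$$y_m=\nabla\varphi(v_m),\qquad z_m=\nabla\varphi(t_m),\qquad a_m=\lambda_m\Psi v_m,\qquad g_m=\lambda_m\Psi t_m.$$

Then $z_m=y_m-a_m$ and $y_{m+1}=y_m-rg_m$. For vectors in $\ell_q$, let $\mathbf k$ and $\mathbf H$ denote the sums of $k$ and $H$ over the coordinates. Write $K_m=\mathbf k(y_m,|a_m|+|g_m|)$. Constants $C$ below depend only on $p$ and $r$. By (k1)–(k3), $d_m\le CK_m$.

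Let $v^*$ be a solution. Expanding the definitions gives

$$\begin{aligned}&D_\varphi(v^*,v_{m+1})-D_\varphi(v^*,v_m)\\ &\qquad=D_{\varphi^*}(y_{m+1},z_m)-D_{\varphi^*}(y_m,z_m)-r\langle g_m,t_m-v^*\rangle.\end{aligned}\tag{21}$$

By (H1), $\langle g_m,t_m-v^*\rangle\ge0$.

Condition (H2) says that $\langle\Psi v-\Psi t,w-t\rangle\le L(D_\varphi(t,v)+D_\varphi(w,t))$. Maximizing over $w\in\ell_p$, we obtain

$$D_{\varphi^*}\big(\nabla\varphi(t)+L^{-1}(\Psi v-\Psi t),\ \nabla\varphi(t)\big)\le D_\varphi(t,v).$$

Apply this to the pairs $(v_m,t_m)$ and $(t_m,v_{m+1})$. Note that

$$a_{m+1}-g_m=\lambda_{m+1}(\Psi v_{m+1}-\Psi t_m)+(\lambda_{m+1}/\lambda_m-1)g_m,$$

and that $\lambda_{m+1}/\lambda_m\to1$. If $\theta_*\le1$, then (k1)–(k3) give, for large $m$,

$$\mathbf k(z_m,g_m-a_m)+\mathbf k(y_{m+1},a_{m+1}-g_m)\le\big(C\theta_*^{\min\{2,q\}}+o(1)\big)K_m. \tag{22}$$

Now sum (18) over the coordinates, with $(y,a,g,b)=(y_m,a_m,g_m,a_{m+1})$. Choose $\theta_*$ small, depending only on $p$ and $r$. By (21) and (22), the nonnegative quantity

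$$W_m=D_\varphi(v^*,v_m)+\mathbf H(y_m,a_m)$$

satisfies $W_{m+1}\le W_m-\frac c2K_m$ for large $m$. Hence $W_m$ converges and $K_m\to0$. It follows that $d_m\to0$ and $\mathbf H(y_m,a_m)\to0$, so $D_\varphi(v^*,v_m)$ converges. Lemma 2.3 completes the proof. ∎

## 4. Illustrative examples

In these examples $\omega_m=1$, $\sigma_m=0$ and $\varrho_0\le\zeta/L$, so the step is constant.

**Example 4.1 (an almost Euclidean norm).** Take $\mu/\tau=3/2$, so that $\beta=2/3$, and take $A=1/5$ in (10). Then

$$k_-=\tfrac25,\qquad k_+=\tfrac{11}5,\qquad\gamma(0)=\tfrac1{30}.$$

For large even $N$, the function $\Phi_N$ in (13) is even, convex and homogeneous of degree 2. So $\varphi=\Phi_N^*$ is half the square of a norm. This norm is within a factor $1+O(N^{-2})$ of the Euclidean norm, and $\varphi$ has condition number below 6.

By (14), with $\tau\varrho=\ell_N\approx4\pi/(3N)$, every nonzero orbit for the game (7) tends to infinity geometrically. By the identity in (12), the Euclidean algorithm with the same parameters converges geometrically.

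**Example 4.2 (a strongly monotone operator).** Let $\varphi^*\in\mathcal G$, $r>1+\kappa^{-1/2}$ and $\lambda=\tau\varrho<\lambda_*$. Replace $\Psi$ by the strongly monotone operator $\Psi_\varepsilon v=(\varepsilon-i)v$. This replaces $\lambda$ in (8) by $\lambda(1+i\varepsilon)$.

For sufficiently small $\varepsilon>0$, depending on $(r,\lambda)$, the new parameter lies in the same admissible box. The proof of Theorem 3.1 shows again that no nonzero orbit converges to the solution. Taking $\kappa=\infty$, we see that $\mu\le\tau$ is also necessary in the strong convergence theorem [15, Theorem 3.2].

## 5. Conclusions

The restriction $\mu\le\tau$ in the modified Bregman extragradient algorithm cannot be weakened under the hypotheses of [15], even for one bilinear game in the plane and arbitrarily small steps. Over kernels of condition number at most $\kappa$, the supremum of the ratios that small steps make admissible is exactly $1+\kappa^{-1/2}$. A generic planar kernel attains this worst case, from every nonzero starting point. For the variational inequalities of Theorems 3.3 and 3.4, strongly convex $C^2$ kernels and the power kernel of $\ell_p$ recover the Euclidean range $\mu/\tau<2$.

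We have not decided the single ratio $1+\kappa^{-1/2}$ for finite $\kappa$, nor whether Theorem 3.4 extends to general constraint sets.
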